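\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newcommand{\Heads}{\mathrm{Heads}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\load}{\mathrm{load}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hydra Numbers: Sharp Error Bounds and the Effect of Adding an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hydra number $h(G)$ of a graph $G$ is the least number of hyperarcs $u,v\to w$, with bodies among the edges of $G$, that allow every edge to reach every vertex by forward chaining. We determine how far three estimates of Sloan, Stasi and Tur\'an can be from this number. Let $G$ have $m\ge 12$ edges and no isolated vertices. We extend their lower bound for trees to a bound $m+\ell(G)/2$, where $\ell(G)$ is read off from the cut-edges and components of $G$, and show that it is never more than $m/12$ below $h(G)$. This gives a polynomial-time $13/12$-approximation algorithm. Their path cover upper bound is never more than $\frac{10}{9}h(G)$. Each of the constants $1/12$ and $10/9$ is attained by infinitely many graphs.

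We also answer their question of whether adding an edge can decrease the hydra number. It can, by an amount linear in the number of vertices. If the smaller of the degrees of the two vertices to be joined is $\delta\ge1$, then the largest possible decrease is exactly $\lfloor(\delta-1)/2\rfloor$.
\end{abstract}

\maketitle

\section{Introduction}

We study the accuracy of the known bounds for a minimization problem on directed hypergraphs. A hyperarc $u,v\to w$ has \emph{body} $\{u,v\}$ and \emph{head} $w$. \emph{Forward chaining} starts from a set of marked vertices and keeps marking the heads of hyperarcs whose bodies are marked. The final marked set is the \emph{closure} of the initial one. A directed hypergraph \emph{represents} a graph $G=(V,E)$ if all its bodies are edges of $G$ and every edge has closure $V$. The smallest number of hyperarcs in such a hypergraph is the \emph{hydra number} $h(G)$, introduced by Sloan, Stasi and Tur\'an~\cite{SST}. Throughout, $G$ has no isolated vertices and $m=|E|$.

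\subsection{Motivation from Horn minimization}
Reading hyperarcs as definite Horn clauses, $h(G)$ is the least number of clauses needed to say that each edge of $G$ implies all variables. Three estimates for this quantity are given in~\cite{SST}.
\begin{enumerate}[i.]
\item A tree $T$ other than a star has $h(T)\ge m+\ell(T)/2$, where $\ell(T)$ counts the leaves of the tree that remains when the leaves of $T$ are deleted. A similar bound holds for graphs with pendant trees.
\item Every graph has $h(G)\le m+p(G)$. Here $p(G)$ is the least number of vertex-disjoint paths covering the line graph of a spanning subgraph of $G$ without isolated vertices.
\item Joining two nonadjacent vertices gives $h(G+uv)\le h(G)+1$.
\end{enumerate}
The worst-case errors of these estimates are not determined there. For the second, the construction in \cite[Theorem~5.1]{SST} is shown to give a ratio of at least $49/48$. For the third, it is left open whether $h(G+uv)$ can ever be smaller than $h(G)$. Statements in~\cite{SST} are cited by their numbers in the arXiv version.

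\subsection{Summary of results}
Section~\ref{sect:prel} fixes terminology. In Section~\ref{sect:lower} we define $\ell(G)$ for arbitrary graphs and extend the first estimate to them (Theorem~\ref{thm:lower}). Section~\ref{sect:upper} complements this with two upper bounds (Theorem~\ref{thm:upper}). Together they show that for $m\ge12$
\[
m+\frac{\ell(G)}2\;\le\; h(G)\;\le\; m+\frac{\ell(G)}2+\frac m{12}
\qquad\text{and}\qquad
m+p(G)\;\le\;\frac{10}9\,h(G).
\]
The proof is constructive and yields a $13/12$-approximation algorithm.

Section~\ref{sect:sharp} shows that neither constant can be improved. There are arbitrarily large $2$-connected graphs with $h(G)=13m/12$ (Theorem~\ref{thm:A}), and arbitrarily large graphs with $h(G)=m$ and $p(G)=m/9$ (Theorem~\ref{thm:B}).

In Section~\ref{sect:edge} we turn to the third estimate. For every $k\ge1$ we construct a connected planar graph on $9k+3$ vertices in which one new edge, at a vertex of degree $k$, lowers the hydra number by $\lfloor(k-1)/2\rfloor$ (Theorem~\ref{thm:drop}). We then prove that no graph admits a larger decrease at a vertex of degree $k$ (Theorem~\ref{thm:maxdrop}).

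\medskip
Ku\v{c}era~\cite{Kucera} proved that deciding whether $h(G)=m$ is NP-complete. The approximation factor for hydras recorded by B\'erczi et al.~\cite{BBCKM}, who study the larger class of key Horn functions, is $2$. The bounds in~\cite{SST} give essentially $5/4$ for connected graphs. For recent work on general Horn formulas see~\cite{BCM}.

Several of our tools have earlier sources. The translation between trails and paths in line graphs goes back to Harary and Nash-Williams~\cite{HNW}, and contracting short cycles in order to find Eulerian subgraphs is Catlin's method~\cite{Catlin}. Kratzke and West~\cite{Kratzke,KW} studied the related problem of meeting all edges with few trails, in their work on the total interval number. To our recollection they also announced the bound $10m/9$ for that parameter on $2$-edge-connected graphs. We do not use this, and we claim no novelty for the inequality $p(G)\le m/9$ in the $2$-edge-connected case.

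\section{The hydra number}\label{sect:prel}

In this section we collect the basic facts used later. Graphs are finite and simple unless they are called multigraphs. A graph whose hydra number is considered has at least three vertices and no isolated vertices. We write $uv$ for an edge, $e\to w$ for a hyperarc with body $e$, $\Heads(e)$ for the set of heads of $e$, and $|H|$ for the number of hyperarcs of $H$. If a construction calls for a hyperarc that is already present, or whose head lies in its body, that hyperarc is omitted.

A set of vertices \emph{reaches} everything contained in its closure, and it is \emph{closed} if it equals its closure. An edge is \emph{single-headed} or \emph{multi-headed} according as it has one head or several. The \emph{excess} of $G$ is $\ex(G)=h(G)-|E(G)|$, and graphs of excess $0$ are called single-headed.

\begin{proposition}\label{prop:next}
Suppose all bodies of $H$ are edges of $G$. If an edge $e$ reaches another edge, then $e\cup\Heads(e)$ contains an edge other than $e$. In particular, if $H$ represents $G$, then every edge has a head, and the head of a single-headed edge is adjacent to one of its endpoints.
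\end{proposition}
\begin{proof}
If $e\cup\Heads(e)$ contains no other edge, it is closed.
\end{proof}

We use one result from~\cite{SST}. Its proof builds the hypergraph from a given path cover in polynomial time.

\begin{theorem}[{\cite[Theorem~4.2]{SST}}]\label{thm:SST}
Every graph $G$ without isolated vertices has $\ex(G)\le p(G)$. If the line graph $L(G)$ is Hamiltonian, then $G$ is single-headed.
\end{theorem}

An \emph{ear} for $G$ is a sequence $e_1,\dots,e_t$ of distinct new edges, possibly using new vertices, such that consecutive edges share a vertex, $e_1\subseteq V(G)$, and $e_t$ meets $V(G)$. The next proposition extends Propositions~3.5 and~3.6 of~\cite{SST}, which use ears of one and two edges.

\begin{proposition}\label{prop:ear}
Adding an ear does not increase the excess.
\end{proposition}
\begin{proof}
Start from a hypergraph representing $G$. For $i<t$, give $e_i$ the vertex of $e_{i+1}\setminus e_i$ as its head. Choose $b\in e_t\cap V(G)$ and give $e_t$ a neighbor of $b$ in $G$ as its head. Every new edge now reaches an old edge. Every old edge reaches $V(G)$, hence $e_1$, and hence all new vertices.
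\end{proof}

\section{Cut-edges and a hydra number lower bound}\label{sect:lower}

In this section we extend the lower bound for trees to all graphs. Call a cut-edge \emph{inner} if neither endpoint is a leaf. Its two \emph{sides} are the vertex sets into which it splits its component.

\begin{definition}
A \emph{tip} is an inclusion-minimal side of an inner cut-edge. If $G$ is connected, $\ell(G)$ is its number of tips. If $G$ has components $G_1,\dots,G_k$ with $k\ge2$, then $\ell(G)=\sum_i\max\{2,\ell(G_i)\}$.
\end{definition}

The inner cut-edges of a connected graph join the remaining pieces into a tree. If this tree has an edge, its leaves are the tips, and otherwise there are no tips. Thus tips are disjoint, and if there are at least three, no edge joins two of them. For trees other than stars, $\ell$ agrees with the parameter of~\cite{SST}.

As in \cite[Theorem~6.2]{SST}, we count hyperarcs with multi-headed bodies. The \emph{interior} $W^\circ$ of a vertex set $W$ consists of the vertices of $W$ having no neighbor outside $W$. Given $H$ representing $G$, a multi-headed edge \emph{touches} $W$ if it meets $W$ or has a head in $W^\circ$. If $W$ is untouched, then every edge meeting $W$ is single-headed, and by Proposition~\ref{prop:next} only these edges can have heads in $W^\circ$.

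\begin{lemma}\label{lem:touch}
Let $H$ represent $G$, and let $W_1,\dots,W_k$ be disjoint vertex sets with no edges between them. There are at most $2(|H|-m)$ pairs $(e,i)$ such that $e$ touches $W_i$.
\end{lemma}
\begin{proof}
Let $e$ have $t\ge2$ heads. It meets at most one of the sets, so it touches at most $t+1$. If it touches $t+1$, its heads lie in the interiors of $t$ different sets, none of which meets $e$. Then $e\cup\Heads(e)$ contains no other edge, contrary to Proposition~\ref{prop:next}. So $e$ touches at most $t\le2(t-1)$ sets. Summing over the multi-headed edges gives the bound.
\end{proof}

\begin{theorem}\label{thm:lower}
Every graph $G$ with at least three vertices and no isolated vertices satisfies $h(G)\ge m+\ell(G)/2$.
\end{theorem}
\begin{proof}
Let $H$ represent $G$. We first show that every tip $W$ is touched. Let $xy$ be its cut-edge, with $x\in W$, so that $W^\circ=W\setminus\{x\}$. If $W$ is untouched, $xy$ has a single head $z$. If $z\in W$ then $W\cup\{y\}$ is closed, and if $z\notin W$ then $V\setminus W^\circ$ is closed. Both are proper subsets of $V$ containing $xy$, a contradiction.

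For connected $G$ this settles the case $\ell(G)\le2$, and for $\ell(G)\ge3$ we apply Lemma~\ref{lem:touch} to the tips.

Suppose $G$ is disconnected and $W$ is the vertex set of a component. Neither $W$ nor $V\setminus W$ is closed. Hence some edge inside $W$ has a head outside, and some edge outside has a head in $W=W^\circ$. Both edges are multi-headed, so $W$ is touched twice. Now apply the lemma to the components with at most two tips, together with the tips of the other components.
\end{proof}

\section{Frames and two upper bounds}\label{sect:upper}

This section proves the following theorem.

\begin{theorem}\label{thm:upper}
Every graph $G$ with at least three vertices and no isolated vertices satisfies
\[
\ex(G)\le\max\Big\{1,\frac{m+6\ell(G)}{12}\Big\}
\qquad\text{and}\qquad
p(G)\le\max\Big\{1,\frac{m+4\ell(G)}{9}\Big\}.
\]
A representing hypergraph obeying the first bound can be found in polynomial time.
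\end{theorem}

Both bounds come from a dominating subgraph with few vertices of odd degree. The first is stronger because ears let us attach some components of this subgraph at no cost.

\subsection{Frames}
A vertex of a subgraph is \emph{odd} if it has odd degree there, and a subgraph with no odd vertex is \emph{even}. A connected even graph has no cut-edge.

\begin{definition}\label{def:frame}
A \emph{frame} of a loopless multigraph $M$ is a subgraph $K$, possibly with isolated vertices, such that every vertex outside $K$ has a neighbor in $K$. Its components are ordered, and each is declared \emph{paid} or \emph{free}, subject to two conditions.
\begin{enumerate}[i.]
\item A free component is even and has a distinguished vertex, its \emph{entrance}, with two edges of $M$ leading to earlier components.
\item If a paid component is a single vertex, then $K$ has no other vertex in that component of $M$.
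\end{enumerate}
A paid component with $2t$ odd vertices costs $\max\{1,t\}$. The \emph{cost} of the frame is the sum of these numbers. A frame without free components is \emph{plain}.
\end{definition}

\begin{lemma}\label{lem:frame}
If $G$ has a frame of cost $c$, then $\ex(G)\le c$. If the frame is plain, then $p(G)\le c$.
\end{lemma}
\begin{proof}
We may move the paid components to the front. So let the components be $K_1,\dots,K_r$, with exactly the first $q$ paid. For each vertex outside $K$ choose an edge joining it to $K$, and \emph{hang} this edge at its endpoint in $K$. For $j>q$ let $e_j,e_j'$ be two edges from the entrance $d_j$ of $K_j$ to earlier components, and hang $e'_j$ at its endpoint other than $d_j$. The edges of $K$, the hung edges and the edges $e_j$ are all distinct.

Let $G'$ consist of the paid components and the edges hung at their vertices. By condition~ii it has no isolated vertices. By Euler's theorem the paid components decompose into $c$ trails, where a single vertex counts as a trail. List the edges of each trail in order, inserting the edges hung at a vertex at one visit of one trail to that vertex. The lists cover $L(G')$ by $c$ disjoint paths. Hence $\ex(G')\le c$ by Theorem~\ref{thm:SST}. If the frame is plain, then $G'$ is spanning and $p(G)\le c$.

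For $j=q+1,\dots,r$ in turn, list $e_j$ followed by an Euler tour of $K_j$ from $d_j$, inserting the edges hung at each vertex at its first visit. Both endpoints of $e_j$ are in the graph built so far, since that graph contains $e'_j$ and all earlier components. The last edge of the list contains $d_j$. So the list is an ear. Once these ears are added the graph is spanning, and each remaining edge is an ear by itself. Proposition~\ref{prop:ear} gives $\ex(G)\le c$.
\end{proof}

\subsection{Constructing a frame of low cost}

\begin{lemma}\label{lem:construct}
Let $s\in\{3,4\}$. A connected graph $G$ with $m\ge1$ edges and $\ell$ tips has a frame of cost at most
\[
\max\Big\{1,\frac{m+(2s-2)\ell}{3s}\Big\},
\]
which is plain if $s=3$. It can be found in polynomial time.
\end{lemma}
\begin{proof}
If $m=1$, take one vertex. Assume $m\ge2$. We shrink short cycles, build a frame of the resulting graph, bound its cost, and then restore the cycles.

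\medskip
Step 1: Shrinking. To \emph{shrink} a cycle $C$ of a loopless multigraph, identify its vertices into one \emph{shrunk vertex}, and replace each edge having both endpoints on $C$ by a pendant edge from that vertex to a new leaf. This preserves the number of edges. It also preserves the inner cut-edges and the inclusions among their sides, and hence the number of tips.

Call a cycle of $G$ \emph{small} if the degrees of its vertices sum to at most $4s-2$. Shrink each member of a maximal family of vertex-disjoint small cycles. Then, while there is a cycle of length $2$ or $3$, shrink it. The result $G^*$ is simple, connected and triangle-free, with $m$ edges and $\ell$ tips.

Every shrunk vertex has at least three pendant edges. Indeed, shrinking a cycle of length at least $3$ creates that many, and a cycle of length $2$ contains an earlier shrunk vertex. By maximality of the family, a cycle of $G^*$ with no shrunk vertex has degree sum at least $4s-1$.

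\medskip
Step 2: Pruning. Let $K$ be $G^*$ with its leaves deleted. Give each vertex of $K$ a \emph{load}, initially its number of pendant edges in $G^*$.

A \emph{thread} of $K$ is a path or cycle whose inner vertices have degree $2$ in $K$ and whose two ends do not. For a cycle the two ends coincide. The \emph{weight} of a thread is its number of edges plus the loads of its inner vertices. A thread is \emph{light} if its weight is less than $s$ and both ends have degree at least $3$. A light thread has at most three edges, so it is a path.

To \emph{remove} a light thread, delete its edges and inner vertices from $K$. Increase the load of each end by $1/2$ if the thread is a single edge, and by $1$ otherwise. This preserves the inequalities
\begin{equation}\label{eq:load}
|E(K)|+\sum_{v\in V(K)}\load(v)\le m,
\qquad
\load(v)\ge\frac{d_{G^*}(v)-d_K(v)}2\quad(v\in V(K)).
\end{equation}
It creates no vertex of degree $0$ or $1$. It deletes no shrunk vertex, as these have load at least $3$.

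In a first phase, remove light threads as long as this can be done keeping $K$ connected. If $K$ is then even, stop. Otherwise, in a second phase, remove light threads as long as this can be done leaving an odd vertex in every component.

From the end of the first phase on, no light thread lies on a cycle. For suppose one does after some removal. Before that removal it was a concatenation of one or more threads, each on the same cycle, with no larger weight and with ends of degree at least $3$. These were light, which is impossible by induction.

Call an inner vertex of a removed thread \emph{kept} if its load was at least $1$ when it was deleted. This can happen only if $s=4$ and the thread has two edges. Take the components of the final $K$ as paid components, followed by the kept vertices as free one-vertex components, in reverse order of deletion.

We check that this is a frame of $G^*$. Loads never decrease, so any vertex that attains load at least $1$ belongs to it. Every leaf of $G^*$ and every deleted inner vertex is adjacent to such a vertex. The two ends of the thread of a kept vertex are such vertices, and they precede it in the order. Finally, a component of $K$ is a single vertex only if $K$ was a single vertex at the start. The frame is plain if $s=3$.

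\medskip
Step 3: Counting odd vertices. If we stopped after the first phase, the cost is $1$. Otherwise every component of $K$ has an odd vertex, and the cost is half the number of odd vertices.

Give each edge of $K$ charge $1$ and each vertex of $K$ charge equal to its load. Give a further $2s-2$ to each vertex of degree $1$ in $K$. Such a vertex had degree $1$ from the start, so it has load at least $1$ and forms a tip of $G^*$ with its leaves. By~\eqref{eq:load} the total charge is at most $m+(2s-2)\ell$. It suffices to deliver $3s/2$ to every odd vertex.

A \emph{bulb} is an even component of $K-e$ for some cut-edge $e$ of $K$. It contains exactly one odd vertex of $K$, namely an endpoint of $e$. Bulbs are $2$-edge-connected components of $K$, so distinct bulbs are disjoint.

We claim that every bulb $B$ has charge at least $2s-1$. This is clear if $B$ is a single vertex. Otherwise $B$ contains a cycle $C$. If $C$ has a shrunk vertex, the charge is at least $4+3\ge2s-1$. If not, then by~\eqref{eq:load} the charge is
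\[
\sum_{v\in V(B)}\Big(\frac{d_B(v)}2+\load(v)\Big)
\;\ge\;\frac12\sum_{v\in V(C)}d_{G^*}(v)-\frac12\;\ge\;2s-1,
\]
where the term $-\frac12$ accounts for $e$. Let each bulb give $3s/2$ to its odd vertex and $s/2-1$ to the thread leaving it.

Now let $y$ be an odd vertex in no bulb, so that $d_K(y)\ge3$. A thread $P$ ending at $y$ has no edge or inner vertex in a bulb. If its other end is in a bulb, then $P$ holds at least $1+(s/2-1)=s/2$, which it gives to $y$. Otherwise both ends have degree at least $3$. In this case $P$ is not light, since the second phase could have removed it without creating an even component. So $P$ has weight at least $s$ and gives $s/2$ to each end. Altogether $y$ receives at least $3s/2$.

\medskip
Step 4: Restoring the cycles. We undo the shrinkings in reverse order and maintain a frame of the same cost. Throughout, the frame contains all shrunk vertices and none of the new leaves, and no shrunk vertex is an entrance.

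Suppose $C$ is to be restored, and let $K'$ be the component of the frame containing its shrunk vertex. Replace that vertex by $V(C)$, keeping the edges of $K'$. Let $T$ be the set of vertices of $C$ incident with an odd number of these edges. We will add some edges of $C$, and possibly drop vertices of $C$ that have degree $2$ in $G$ and a neighbor in $T$. Dropping such vertices affects neither domination nor the edges used by entrances. If $K'$ splits, its two parts take its place in the order.

If $|T|\le1$, add all of $C$. If $|T|\in\{2,3\}$ and two vertices of $T$ are consecutive on $C$, add all of $C$ except one edge between them. In both cases $K'$ stays connected and keeps its number of odd vertices. This deals with cycles of length at most $3$.

We may therefore assume that $C$ is small, with length $|C|\ge4$. Vertices of $T$ have degree at least $3$, so
\begin{equation}\label{eq:small}
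2|C|+|T|\le4s-2\le14.
\end{equation}
Thus $|T|\le4$. If $|T|=3$, then $|C|\le5$ and two vertices of $T$ are consecutive. Two cases remain.

\smallskip
\emph{Case 1: $T=\{a,b\}$, with $a,b$ not consecutive.} Consider the two $a$--$b$ paths on $C$. If one has at most two inner vertices, all of degree $2$ in $G$, drop these vertices and add the other path. This is possible when $s=3$ or $|C|=6$, since then~\eqref{eq:small} is tight and all vertices of $C$ outside $T$ have degree $2$. So assume that $s=4$, that $|C|\le5$, and that each path has an inner vertex of degree at least $3$.

If $|C|=5$, the bound on the degree sum forces the inner vertex $d$ of the shorter path to have degree exactly $3$. As $d\notin T$, it meets no edge of the frame. Add the longer path and make $d$ a free component, placed after the rest of $K'$.

If $|C|=4$, write $C=adbd'$. If adding one of the paths $adb$ and $ad'b$ keeps $K'$ connected, add it. Otherwise, before any edge is added, the components $D$ and $D'$ containing $d$ and $d'$ are distinct and contain neither $a$ nor $b$. Suppose one of them, say $D$, is even and contains no entrance. Then add $ad'b$ and make $D$ a free component with entrance $d$, placed after the rest of $K'$. The rest keeps the status, the odd vertices and the entrance, if any, of $K'$. This option is always available if $K'$ is free. If it is not available, then $K'$ is paid and both $D$ and $D'$ have odd vertices. Add $ad'b$ and declare both resulting components paid. Each has odd vertices, so the cost is unchanged.

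\smallskip
\emph{Case 2: $|T|=4$.} Then $s=4$, and either $|C|=4$, or $|C|=5$ and the fifth vertex has degree $2$. The set $T$ cuts $C$ into consecutive paths $P_1,\dots,P_4$. We add either $P_1\cup P_3$ or $P_2\cup P_4$, dropping the fifth vertex if it is unused. Both choices preserve the number of odd vertices, so a choice that keeps $K'$ connected will do.

Suppose the first choice leaves two components. If both have odd vertices, then $K'$ was paid, and we declare both paid at no extra cost. Otherwise one of them, say the one containing $P_1$, is even. It has no cut-edge, so the ends of $P_1$ are connected without using edges of $C$. Then the second choice keeps $K'$ connected.

\smallskip
No free component was created when $s=3$. Small cycles have length at most $7$, so all four steps take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For connected $G$, combine Lemmas~\ref{lem:frame} and~\ref{lem:construct}, with $s=4$ for the first bound and $s=3$ for the second. For disconnected $G$, take the union of the frames of its components $G_i$. Since $1+2(2s-2)\ge3s$, the frame of $G_i$ costs at most
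\[
\frac{|E(G_i)|+(2s-2)\max\{2,\ell(G_i)\}}{3s}.
\]
Sum over $i$ and apply Lemma~\ref{lem:frame}, whose proof is constructive.
\end{proof}

\begin{corollary}\label{cor:ratios}
For graphs $G$ without isolated vertices the following hold.
\begin{enumerate}[i.]
\item A hypergraph representing $G$ with at most $\frac{13}{12}h(G)$ hyperarcs can be found in polynomial time.
\item If $m\ge9$, then $h(G)\le m+p(G)\le\frac{10}9h(G)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, $(13m+6\ell(G))/12\le\frac{13}{12}h(G)$ and $(10m+4\ell(G))/9\le\frac{10}9h(G)$. In part~i, graphs with $m<12$ are handled by exhaustive search.
\end{proof}

\section{Graphs attaining the upper bounds}\label{sect:sharp}

In this section we show that the constants $1/12$ and $10/9$ are best possible. For $q\ge2$ let $Q$ be a Hamiltonian cubic graph on $2q$ vertices, for example a $2q$-cycle with its long diagonals. It has $3q$ edges.

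Let $A_q$ be obtained by replacing every edge of $Q$ by a path with four edges, which we call a \emph{link}. Then $A_q$ is $2$-connected, so $\ell(A_q)=0$.

\begin{theorem}\label{thm:A}
For $q\ge2$ the graph $A_q$ has $12q$ edges and $h(A_q)=13q$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $H$ represent $A_q$. For every edge $e$ that has a head adjacent to an endpoint of $e$, choose one such hyperarc and call it \emph{local}. By Proposition~\ref{prop:next}, an edge without a local hyperarc has two adjacent heads.

Call an edge \emph{outer} if it contains a vertex of $Q$. Choose an outer edge $r$, if possible one with no local hyperarc to the middle vertex of its link. Run forward chaining from $r$ one vertex at a time, recording the hyperarc that marks each vertex.

If the middle vertex $\mu$ of a link is marked by a local hyperarc, this hyperarc is $xa\to\mu$, where $xa$ is an outer edge of the link and $x\in V(Q)$. Call the link \emph{cheap at $x$} if in addition either $xa=r$ or $a$ is marked by a local hyperarc. In the latter case the body of that hyperarc contains a neighbor of $a$. It cannot contain $\mu$, which is marked later, so it is another edge at $x$.

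Two links that are cheap at $x$ in this second way would need four local hyperarcs on the three edges at $x$. So there are at most $2q$ links of the second kind. If a link is cheap in the first way, then by the choice of $r$ every outer edge has its local hyperarc pointing to a middle vertex, and there are no links of the second kind. In either event at least $q$ of the $3q$ links are not cheap.

For each of these links select one non-local hyperarc whose head is an inner vertex of the link. Every edge is the body of an unselected hyperarc. This is clear if it has a local hyperarc. Otherwise it has two adjacent heads, and these cannot be inner vertices of different links. Hence $|H|\ge12q+q$.
\end{proof}

The second family modifies the construction of \cite[Theorem~5.1]{SST}. Let $B_q$ be obtained by subdividing each edge $f$ of $Q$ with one vertex $\mu_f$ and attaching a leaf $z_f$ to $\mu_f$.

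\begin{theorem}\label{thm:B}
For $q\ge2$ the graph $B_q$ has $9q$ edges, is single-headed, and has $p(B_q)=q$. Thus $|E(B_q)|+p(B_q)=\frac{10}9h(B_q)$.
\end{theorem}
\begin{proof}
Take a subdivided Hamiltonian cycle of $Q$ with its leaves, and for every chord $f=xy$ take the edge $x\mu_f$. This is a cycle with pendant edges, so its line graph is Hamiltonian and it is single-headed. Adding the ear $y\mu_f,\mu_fz_f$ for each chord gives $B_q$, which is therefore single-headed too.

Theorem~\ref{thm:upper} gives $p(B_q)\le q$. Conversely, suppose $p$ disjoint paths cover the line graph of a spanning subgraph without isolated vertices. For a path $e_1,\dots,e_t$, list the vertices $e_i\cap e_{i+1}$ and suppress consecutive repetitions. If $t=1$, take a non-leaf endpoint of $e_1$. The result is a trail that uses only edges $e_i$ and meets all of them. The $p$ trails are edge-disjoint and avoid the leaves. They visit every $\mu_f$, because the subgraph contains $\mu_fz_f$.

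Count the $2p$ ends of the trails, a one-vertex trail having two. If $j$ of the two non-pendant edges at $\mu_f$ lie on no trail, then at least $j$ ends lie at $\mu_f$. If all three edges at a vertex $x$ of $Q$ lie on trails, then an end lies at $x$. So each of the $2q$ vertices of $Q$ accounts for a separate end, and $p\ge q$.
\end{proof}

\section{Adding an edge}\label{sect:edge}

In this section we find the largest decrease in the hydra number that one new edge can cause, in terms of the degrees of its endpoints.

\subsection{Graphs whose hydra number decreases}
For $k\ge1$ define $G_k$ as follows. Take two nonadjacent vertices $u,v$ and $k$ disjoint copies of the $8$-cycle
\[
x\,a_1\,a_2\,a_3\,y\,b_1\,b_2\,b_3 .
\]
In each copy join $x$ to $u$ and $y$ to $v$. Finally, take a path $c_0c_1\dots c_k$ and join all its vertices to $v$. The graph $G_k$ is connected and planar, with $9k+3$ vertices and $12k+1$ edges. The degrees of $u$ and $v$ are $k$ and $2k+1$.

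\begin{theorem}\label{thm:drop}
For every $k\ge1$,
\[
h(G_k)=12k+1+\lceil k/2\rceil\qquad\text{and}\qquad h(G_k+uv)=12k+2 .
\]
Thus adding $uv$ decreases the hydra number by $\lfloor(k-1)/2\rfloor$.
\end{theorem}
\begin{proof}
We first show that $G_k+uv$ is single-headed. For each copy consider the cyclic sequence
\[
ux,\ xa_1,\ a_1a_2,\ a_2a_3,\ a_3y,\ yv,\ yb_1,\ b_1b_2,\ b_2b_3,\ b_3x,
\]
and let the head of each edge be the vertex it lacks of the next edge. Writing $y_i$ for the vertex $y$ of the $i$th copy, add
\begin{gather*}
uv\to c_0,\qquad vc_0\to c_1,\qquad c_{i-1}c_i\to c_{i+1}\ \ (1\le i<k),\\
c_{k-1}c_k\to v,\qquad vc_i\to y_i\ \ (1\le i\le k).
\end{gather*}
Every edge reaches one of the cyclic sequences and hence $uv$. The edge $uv$ reaches all $c_i$ and hence all copies.

Now let $H$ represent $G_k$, and let $W$ be the vertex set of one $8$-cycle. We claim that $W$ is touched. Suppose not. Then the ten edges meeting $W$ are single-headed, and each $a_j$ and $b_j$ is the head of one of them. Two adjacent edges of the cycle cannot point to each other's endpoints, since their three vertices would form a closed set.

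The vertex $a_2$ is the head of $xa_1$ or of $a_3y$. In the first case we are forced to have
\[
xa_1\to a_2,\qquad a_1a_2\to a_3,\qquad a_2a_3\to y,
\]
and we say that this half of the cycle \emph{starts at} $x$. In the second case it starts at $y$ in the same sense. The same applies to the other half. If both halves start at $x$, the only edge left that can have head $a_1$ is $xu$, and likewise for $b_3$. This is impossible, as $xu$ is single-headed. Similarly, they cannot both start at $y$.

So we may assume that the half through $a_2$ starts at $x$ and the half through $b_2$ starts at $y$. The head of $a_3y$ is $b_1$ or $v$. If it is $v$, then $yv\to b_1$, because no other edge is left for $b_1$. In the same way, either $b_3x\to a_1$, or $b_3x\to u$ and $xu\to a_1$. Add $v$ to $W$ if $a_3y\to v$, and add $u$ if $b_3x\to u$. Since $uv$ is not an edge, the resulting set is closed. It omits $c_0$, a contradiction.

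All $k$ cycles are therefore touched, and Lemma~\ref{lem:touch} gives $\ex(G_k)\ge\lceil k/2\rceil$. Equality follows from Theorem~\ref{thm:maxdrop} below.
\end{proof}

For example, $G_3$ has $30$ vertices, and the new edge takes its hydra number from $39$ to $38$.

\subsection{The largest possible decrease}
The proof of the matching upper bound links up the sets in which forward chaining gets stuck, somewhat as in the augmentation of a digraph to a strongly connected one~\cite{ET}. The main point is that one additional hyperarc repairs two such sets.

\begin{theorem}\label{thm:maxdrop}
Let $u,v$ be nonadjacent vertices of a graph $G$ without isolated vertices, and let $\delta=\min\{d_G(u),d_G(v)\}$. Then
\[
h(G)-h(G+uv)\le\lfloor(\delta-1)/2\rfloor .
\]
\end{theorem}
\begin{proof}
Take an optimal hypergraph for $G+uv$. Let $Z$ be the set of heads of $uv$, and let $H_0$ consist of the hyperarcs with other bodies. Then $|H_0|+|Z|=h(G+uv)$, and
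\begin{equation}\label{eq:Z}
\{u,v\}\cup Z\ \text{ has closure $V$ in $H_0$.}
\end{equation}
From now on, edges are edges of $G$. By~\eqref{eq:Z}, the set $\{u,v\}\cup Z$ contains an edge $g$. By symmetry we may assume that $g\subseteq Z\cup\{u\}$.

A \emph{sink} is a minimal $H_0$-closed set containing an edge. Every edge in a sink $S$ has closure $S$, so distinct sinks share no edge. Every sink contains $u$ and $v$, since otherwise it would be a proper closed set in the hypergraph for $G+uv$. Every edge \emph{drains into} some sink, meaning that it reaches an edge of that sink using only hyperarcs whose bodies lie in no sink. Indeed, its closure contains a sink, and we can stop forward chaining as soon as an edge of a sink is marked.

We will use the following observation. If one hyperarc $e\to t$ with body in a sink $S$ is deleted, then every edge of $S$ still reaches $e$, and a closed set containing $t$ and an edge of $S$ still contains $S$.

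Call a sink \emph{heavy} if it contains both an edge at $u$ and an edge at $v$. The number $k$ of heavy sinks is at most $\delta$. If a sink $S$ contains no edge at $u$, it has a hyperarc $e\to u$, and without this hyperarc its edges still reach $S\setminus\{u\}$. Given any edge $vw$, we can then \emph{redirect $S$ to $vw$} by replacing $e\to u$ with $e\to w$. Afterwards all edges of $S$ reach $vw$. Likewise, a sink with no edge at $v$ can be redirected to any edge at $u$. Redirection does not increase the number of hyperarcs.

\medskip
Case 1: $k\ge1$. Choose a heavy sink $S_1$ so that $g$ drains either into $S_1$ or into a sink that is not heavy. Fix edges $ux$ and $vw$ in $S_1$, and redirect every non-heavy sink to one of them.

In each heavy sink $S$ fix an edge $j_S$ having head $u$. There is one, because an edge at $v$ reaches $u$. Also fix an edge $o_S$ at $u$ in $S$. By Proposition~\ref{prop:next}, some head $t_S$ of $o_S$ lies on an edge $f_S\subseteq S$. To \emph{couple} an ordered pair $(S,S')$ of heavy sinks, we
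\begin{enumerate}[i.]
\item replace $j_S\to u$ by hyperarcs from $j_S$ to both endpoints of $f_{S'}$, and
\item replace $o_{S'}\to t_{S'}$ by $o_{S'}\to x$.
\end{enumerate}
This costs at most one additional hyperarc. Afterwards the edges of $S$ reach $f_{S'}$, and the edges of $S'$ reach $ux$.

If $k$ is odd, put $r=ux$ and give $r$ the additional heads $Z$. If $k$ is even, take another heavy sink $S_2$, put $r=o_{S_2}$, and couple $(S_1,S_2)$, except that $r$ receives the heads $Z$ in place of $x$. Either way the size grows by at most $|Z|$.

There remain $2\lfloor(k-1)/2\rfloor$ heavy sinks. Let $H_1$ consist of the hyperarcs of $H_0$ whose bodies lie in none of them. List these sinks as $T_1,T_2,\dots$ so that for each $i$ the $H_1$-closure of
\[
\{u,v\}\cup Z\cup T_1\cup\dots\cup T_{i-1}
\]
contains an edge of $T_i$. This is possible: if the closure contained no edge of an unlisted sink, it would be $H_0$-closed, and so equal to $V$ by~\eqref{eq:Z}. Couple $(T_1,T_2)$, $(T_3,T_4)$, and so on. The resulting hypergraph $H$ has at most $h(G+uv)+\lfloor(k-1)/2\rfloor$ hyperarcs, and at most one hyperarc has been deleted from each sink.

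In $H$ the edges of the non-heavy sinks and of the $T_i$ reach an edge of $S_1$. The edges of $S_1$, and of $S_2$ when $k$ is even, reach $r$. Since every edge drains into a sink, every edge reaches $r$. It remains to show that the closure $Y$ of $r$ is $V$.

The set $Y$ contains $Z\cup\{u\}$. If $k$ is odd, it contains $S_1$. If $k$ is even, it contains $g$, hence an edge of $S_1$, hence $f_{S_2}$ and $t_{S_2}$, and hence $S_2$. In both cases $Y$ contains $v$ and the head of every hyperarc deleted from $H_1$. So $Y$ is $H_1$-closed.

Suppose $Y$ contains $T_1,\dots,T_{i-1}$. Then it contains an edge of $T_i$. It also contains the head of the hyperarc deleted from $T_i$, which is $u$ for odd $i$ and is supplied by $j_{T_{i-1}}$ for even $i$. Thus $Y\supseteq T_i$. By induction $Y$ contains every $T_i$, so it is $H_0$-closed, and $Y=V$ by~\eqref{eq:Z}.

\medskip
Case 2: $k=0$. We show that $h(G)\le h(G+uv)$. Suppose first that no sink contains an edge at $u$. Take an edge $vw$ and a sink $S$ into which it drains. Redirect all other sinks to $vw$, and give an edge of $S$ the additional heads $Z$. Every edge then reaches $S\cup Z$, and hence $V$. The same argument applies if no sink contains an edge at $v$.

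So let $ux$ and $vw$ be edges lying in sinks $S_u$ and $S_v$, which are distinct as $k=0$. Redirect every other sink to $ux$ or $vw$. Delete a hyperarc with head $v$ from $S_u$ and one with head $u$ from $S_v$, and give $ux$ the additional heads $Z\setminus\{x\}$. In the resulting hypergraph $H_2$ every edge reaches $ux$ or $vw$, and $\{u,x,v\}$ has closure $V$. We can afford two more hyperarcs, or three if $x\in Z$.

Let $Y$ be the $H_2$-closure of $ux$. If $v\in Y$, add $vw\to u$ and $vw\to x$. If $x\in Z$, add these two and $ux\to v$. In both cases the result represents $G$.

Assume now that $v\notin Y$ and $x\notin Z$. Every edge in $Y$ reaches $ux$, so it has closure $Y$. The set $Y$ contains two different edges, $ux$ and $g$. There is an edge $vy$ with $y\in Y$, for otherwise $Y\cup\{v\}$ would be closed, hence equal to $V$, and $v$ would be isolated. If $vy$ reaches $ux$, then adding $ux\to v$ and $vw\to y$ finishes the proof.

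Otherwise $vy$ reaches $vw$ and reaches no edge in $Y$. Choose an edge $e\subseteq Y$ that contains $y$ or, if there is none, one that has $y$ as a head. By Proposition~\ref{prop:next}, some head $t$ of $e$ lies on an edge $f\subseteq Y$. The choice of $e$ ensures that $t\ne y$. Replace $e\to t$ by $e\to v$, and add hyperarcs from $vw$ to both endpoints of $f$.

Now $e$ reaches $vy$, then $vw$, and then $t$. Its closure is therefore $H_2$-closed and contains $Y\cup\{v\}$, so it is $V$. Every edge that reached $e$ in $H_2$ still does, and this includes $f$ and $ux$. Every other edge still reaches $vw$, hence $f$, and hence $e$. So the new hypergraph represents $G$.
\end{proof}

In particular, a new edge at a vertex of degree $1$ or $2$ never decreases the hydra number. The earlier bounds also limit the effect of adding many edges.

\begin{corollary}\label{cor:many}
Let $G$ have $m\ge12$ edges and no isolated vertices. If $G$ is a spanning subgraph of $G'$, then $h(G')\ge\frac{12}{13}h(G)$.
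\end{corollary}
\begin{proof}
When an edge is added, every tip containing neither endpoint remains a tip. If the edge joins two components, each of them becomes a side and so contains a tip. It follows that $\ell$ decreases by at most $2$, and that $|E|+\ell/2$ does not decrease. Theorems~\ref{thm:lower} and~\ref{thm:upper} now give $h(G')\ge m+\ell(G)/2\ge\frac{12}{13}h(G)$.
\end{proof}

In the graphs $G_k$ the new edge saves a fraction of the hydra number that tends to $1/25$, while Corollary~\ref{cor:many} allows at most $1/13$. We have not closed this gap.

\begin{problem}
For large graphs, what is the greatest fraction of the hydra number that can be saved by adding one edge?
\end{problem}

\end{document}
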